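# The Search Phase Transition of Satisfiable Random *k*-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract** We study random $k$-SAT with $n$ variables and a Poisson number of clauses of mean $rn$, conditioned on being satisfiable, for large fixed $k$. Let $r_k=4^k/(ek^2)$. If $r\ge(1+k^{-1/2})r_k$, a polynomial-time algorithm finds a solution with probability tending to 1, and polynomials of constant degree approximate one. If $(\ln2+1/k)2^k\le r\le(1-k^{-1/2})r_k$, polynomials of degree up to a small constant times $n$ come hardly closer to a solution, in mean square, than the zero vector does. Up to a factor $1+O(1/k)$, the point $r_k$ is where the lower branch of the similarity curve of Xu and Li ends.

Random $k$-SAT formulas become unsatisfiable when the ratio $r$ of clauses to variables crosses a threshold, which is $2^k\ln2-O(1)$ for large $k$ [1]. The cost of search also depends on $r$. In experiments, the satisfiable formulas beyond the threshold become easier as $r$ grows, although they have fewer solutions [2]. Xu and Li [3] sought the explanation in the similarity of solutions. They computed the expected number of pairs of solutions that agree on a fraction $s$ of the variables. The critical points of its exponent lie on the curve

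$$r(s)=\frac1k\Big(\frac{2^k-2}{s^{k-1}}+s\Big)\ln\frac{s}{1-s}.$$

For $k\ge5$ this curve has two turning points $s_{01}<s_{03}$, and the maximum jumps from the lower branch to the upper one. The lower branch survives as a local maximum until $r=r(s_{01})$. How this structure affects search was left open.

Below the satisfiability threshold, search is known to be easy up to about $2^k\ln k/k$ [4], and low-degree polynomials fail a constant factor later [5]. Much less is known above the threshold. Feige, Flaxman and Vilenchik [6] proved that, from slightly above it, all solutions of a typical satisfiable formula are very similar. Coja-Oghlan, Krivelevich and Vilenchik [7] solved almost all satisfiable formulas whose ratio exceeds a sufficiently large constant. The lack of algorithmic results in between is pointed out in [6]. For planted formulas, the cavity method predicts a hard region followed by an easy one [8].

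In this paper we show that, for large $k$, the change from hard to easy takes place at $(1+o_k(1))\,r(s_{01})$. Hardness is measured by the degree of a polynomial that approximates a solution, in the sense of Schramm and Wein [9]. The lower bound needs no complexity assumption, but it concerns polynomials and not all algorithms. Both bounds hold for the formula conditioned on satisfiability, with nothing planted.

The lower bound builds on the orthogonal expansions of Sohn and Wein [10]. The closest work is that of Fu, Jones, Sohn and Wein [11], who reached degree $o(n)$ in the spiked Wigner model by expanding over exploration histories. A link between overlap potentials and low-degree estimation in Gaussian models appears in [12]. In those models the observations are independent given the hidden vector, which is false here. Our main new step is to restore independence one variable at a time, during the expansion (Lemmas 2 and 3). Our algorithm begins with message passing, where the constant $1/e$ arises as in [13], and ends with a completion procedure adapted from [7, 14, 15].

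## 1 Definitions and lemmas

Throughout, $k$ exceeds a large absolute constant, $k$ and $r$ are fixed, and $n$ is large. Constants in $O(\cdot)$ are absolute. "W.h.p." means with probability tending to 1 as $n\to\infty$.

**Definition 1** *Random, satisfiable and planted formulas*

Assignments are vectors $\sigma\in\{\pm1\}^n$. A formula is a vector $Y=(Y_C)$ of multiplicities of the $2^k\binom nk$ clauses on $k$ distinct variables. Its number of solutions is $Z$. Put

$$p=\frac{rn}{2^k\binom nk},\qquad \rho=r2^{-k},\qquad d=k\rho=p\binom{n-1}{k-1}.$$

a) Under $P_0$, the $Y_C$ are independent Poisson variables of mean $p$.

b) Under $Q$, the formula has law $P_0(\,\cdot\mid Z>0)$ and $\sigma$ is a uniformly random solution.

c) Under $P$, the assignment $\sigma$ is uniform. Given $\sigma$, the clauses it satisfies have independent Poisson multiplicities of mean $p$, and the others are absent.

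We write $E$ for expectation under $P$, $E_\sigma$ for this expectation given $\sigma$, and $E_Q$ for expectation under $Q$.

**Note 1** $P_0$ is the model of [3] with a Poisson number of clauses. Given that number, $Q$ is the law of a uniformly random satisfiable list of clauses.

Every assignment violates the same number of clauses. So $P(\sigma,Y)$ is proportional to $P_0(Y)$ whenever $\sigma$ satisfies $Y$, and

$$Q=\frac{w}{Ew}\,P,\qquad w=\frac1Z.\tag{1}$$

**Definition 2** *Search error*

$$e_D(r)=\inf_g\ \frac1n\,E_Q\min_{\tau\text{ satisfies }Y}\|g(Y)-\tau\|_2^2,$$

where $g=(g_1,\dots,g_n)$ ranges over vectors of real polynomials in $Y$ of degree at most $D$. The choice $g=0$ gives the value 1.

**Definition 3** *Supporting clauses, stopping sets and frozen variables*

A clause *supports* a variable $v$ under an assignment if the literal of $v$ is true and all its other literals are false. The assignment is $\sigma$ unless we say otherwise. A set $S$ of variables is *stopping* if every clause of $Y$ that supports a variable of $S$ contains a second variable of $S$. A variable is *frozen* if it has the same value in all solutions.

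**Property 1** $r(s_{01})=(1+O(1/k))\,r_k$.

**Proof.** For $s=(1+x)/2$ and $0\le x\le3/k$, we have $r(s)=(1+O(1/k))\,4^kxe^{-kx}/k$. The maximum over this interval is interior and equals $(1+O(1/k))r_k$. By Lemma 3 of [3], $s_{01}$ is the only local maximum point of $r(s)$ on $[1/2,1)$. ∎

**Property 2** *a) An increasing function of $Y$ has no larger mean under $Q$ or $P$ than under $P_0$.*

*b) Given $\sigma$ and the multiplicities of any set of clauses, a decreasing event is no more likely under $Q$ than under $P$.*

*c) A set $S$ of size $s\le n/(4k)$ is stopping with $Q$-probability at most $e^{-ds/2}$, even given all clauses with two or more variables in $S$.*

**Proof.** Satisfiability is a decreasing event and $w$ is an increasing function. So the claims about $Q$ in a) and b) follow from Harris's inequality. The claim about $P$ is clear. For c), the clauses that support a variable of $S$ and contain no second one have total mean $sp\binom{n-s}{k-1}\ge ds/2$ under $P$. They must all be absent. ∎

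The next lemma rests on the pair count of [3]. Part a) uses the comparison of [6, 7].

**Lemma 1** *a) $Q\le\exp(e^{-\rho}n)\,P$.*

*b) Let $\rho\ge\ln2+1/(2k)$ and $\xi=e^{-d/5}$. With $Q$-probability at least $1-2ne^{-\xi n}$, all but at most $\xi n$ variables are frozen.*

**Proof.** Under $P$, the expected number of solutions at distance $j=xn$ from $\sigma$ is at most

$$\binom nj\exp\big(-\rho n(1-(1-x)^k)\big).\tag{2}$$

This is at most $\binom nje^{-\rho j}$. Hence $Ew\ge1/EZ\ge(1+e^{-\rho})^{-n}$, and a) follows from (1).

We claim that (2) is at most $e^{-\xi n}$ for $x\ge\xi/2$. For $x\le1/k$, it is at most $(2e/\xi)^je^{-dj/2}\le e^{-2j}$. For $1/k\le x\le0.1$, its logarithm is at most $(0.33-0.63\ln2)n$. For $x\ge0.1$, its logarithm is at most $(\ln2-\rho(1-0.9^k))n\le-n/(4k)$. This proves the claim.

By Property 2c), the expected number of stopping sets of a given size $j\in[\xi n/2,\xi n]$ is also at most $(2e/\xi)^je^{-dj/2}\le e^{-\xi n}$. Thus, using Property 2b), with the stated probability there is no such stopping set and no solution at distance $\xi n/2$ or more.

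The set on which a solution differs from $\sigma$ is stopping, and a union of stopping sets is stopping. If we add these difference sets one at a time, their union cannot cross the forbidden range of sizes. This proves b). ∎

We now measure how the weight $w$ changes when variables are deleted.

**Definition 4** *Cavity weights*

Let $Y\setminus V$ be obtained by deleting the variables of $V$ and all clauses that meet $V$. Let $Z_V$ be its number of solutions. For disjoint sets $V$ and $T$, put

$$w_V=\frac1{Z_V},\qquad w_{V,T}=\sum_{T'\subseteq T}(-1)^{|T'|}w_{V\cup T'}.$$

Both are functions of $Y\setminus V$. For $v\notin V\cup T$,

$$w_{V,T}=w_{V+v,T}+w_{V,T+v},\qquad w_{V+v}\le2w_V.\tag{3}$$

**Lemma 2** *Let $\rho\ge\ln2+1/k$. There is $\delta_0=\delta_0(k,r)>0$ such that, whenever $|V|+|T|\le\delta_0n$,*

$$E[w_{V,T}^2/w_V]\le k^{-6|T|}\,Ew_V.$$

**Proof.** We may assume $t=|T|\ge1$. By (3), $|w_{V,T}|\le3^tw_V$. As in (1), under $w_VP/Ew_V$ the formula $Y\setminus V$ has its $P_0$-law conditioned on satisfiability. So it suffices to prove

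$$P_0(w_{V,T}\ne0\mid Z_V>0)\le2k^{-8t}.\tag{4}$$

Let $Y'=Y\setminus(V\cup T)$, and extend a solution of $Y'$ arbitrarily to $T$. The violated clauses that meet $T$ have total mean at most $dt$. Therefore

$$P_0(Z_V>0)\ge e^{-dt}P_0(Y'\text{ is satisfiable}).\tag{5}$$

Condition on a satisfiable $Y'$. Let $B$ be its set of frozen variables and $U$ its set of other variables. For small $\delta_0$, Lemma 1b) applies to $Y'$. It gives $|U|\le e^{-d/6}n$ except with probability $e^{-cn}$, where $c=c(k,r)>0$. After decreasing $\delta_0$, this exception contributes at most $e^{dt-cn}\le k^{-8t}$ to (4).

Now suppose $|U|\le e^{-d/6}n$. A clause with a true literal on $B$ imposes no constraint. Every other clause of $Y\setminus V$ that meets $T$ belongs to one of three disjoint families.

1. *Unit clauses at $j\in T$.* All other literals are false literals on $B$. For each sign of $j$, their total mean is $d'=p\binom{|B|}{k-1}\ge d-0.1$.
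2. *Links at $j\in T$.* They meet $T$ only in $j$, meet $U$, and are false on $B$. Their total mean is at most $3kde^{-d/6}\le k^{-9}$.
3. *Clauses with two or more variables in $T$.* Those containing a given $j$ have total mean at most $k^2r\delta_0$. Covering $y$ given variables takes at least $y/k$ of them. For small $\delta_0$, this has probability at most $(ek^3r\delta_0)^{y/k}\le k^{-9y}$.

If $Z_V>0$, no $j$ has unit clauses of both signs. Suppose that some $j\in T$ has a unit clause and lies in no clause of families 2 and 3. For every $T'\subseteq T-j$, each solution of $Y\setminus(V\cup T'+j)$ then extends to $j$ in exactly one way. The terms of $w_{V,T}$ cancel in pairs, so $w_{V,T}=0$.

Thus, on the event $\{Z_V>0,\ w_{V,T}\ne0\}$, each $j\in T$ either has no unit clause, or lacks unit clauses of one sign and lies in a clause of family 2 or 3. Given $Y'$, this has probability at most

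$$\big(e^{-2d'}+2e^{-d'}\cdot2k^{-9}\big)^t\le e^{-dt}k^{-8t}.$$

Together with (5), this proves (4). ∎

Let $\nabla_Cg$ be the change in $g(Y)$ when one copy of $C$ is added. For a multiset $\gamma$ of clauses, let $\nabla_\gamma$ be the product of these operators, and let $\gamma!$ be the product of the factorials of its multiplicities. A polynomial $g$ in independent Poisson variables of mean $p$ satisfies

$$Eg^2=\sum_\gamma\frac{p^{|\gamma|}}{\gamma!}(E\nabla_\gamma g)^2,\qquad g(0)=\sum_\gamma\frac{(-p)^{|\gamma|}}{\gamma!}E\nabla_\gamma g.\tag{6}$$

The first identity is Parseval's identity for Charlier polynomials [16]. The second inverts $Eg=\big(\exp(p\sum_C\nabla_C)g\big)(0)$.

Put $\eta=k^{-3}$, $\omega_0=\omega_1=1-\eta$, and $\omega_j=1/4$ for $j\ge2$. The next lemma shows that the first two levels of Parseval's identity almost survive the weight.

**Lemma 3** *Let $\rho\ge\ln2$, $|V|\le n/(4k)$ and $v\notin V$. For every polynomial $g$ in $Y\setminus V$,*

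$$E_\sigma[w_Vg^2]\ge\sum_\gamma\omega_{|\gamma|}\frac{p^{|\gamma|}}{\gamma!}\,E_\sigma\Big[w_{V+v}\big(E_\sigma[\nabla_\gamma g\mid Y\setminus(V+v)]\big)^2\Big].$$

*Here $\gamma$ ranges over multisets of clauses that contain $v$, avoid $V$ and are satisfied by $\sigma$. In particular, $Ew_V\le(1-\eta)^{-|V|}Ew$.*

**Proof.** Condition on $\sigma$ and $Y\setminus(V+v)$ throughout. For a solution $\sigma'$ of this formula, let $\mathcal A(\sigma')$ consist of the clauses that avoid $V$, have a literal of $v$ true under $\sigma$, and have all other literals false under $\sigma'$. Their total mean lies in $[d/2,d]$.

The solution $\sigma'$ has two extensions to $v$ only if all these clauses are absent. Let $\phi$ be the fraction of the $\sigma'$ for which they are all absent. Then $Z_V\le(1+\phi)Z_{V+v}$, so

$$w_V\ge w_{V+v}\big(1-\min(\phi,1/2)\big).$$

Write $g=g'+g''$, where $g'=c_0+\sum_Cc_C(Y_C-p)$ is the orthogonal projection on affine functions. When $\mathcal A(\sigma')$ is absent, its terms in $g'$ become constants. Cauchy–Schwarz then bounds the conditional second moment of $g'$ by $(1+d)Eg'^2$. Hence

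$$E[\phi g'^2]\le(1+d)e^{-d/2}Eg'^2\le\frac\eta3Eg'^2.$$

Since $g^2\le3g'^2+\frac32g''^2$, we obtain

$$E\big[(1-\min(\phi,1/2))g^2\big]\ge(1-\eta)Eg'^2+\tfrac14Eg''^2.$$

Now apply (6). The last assertion follows by taking $g=1$ repeatedly. ∎

**Definition 5** *States and moves*

Fix a polynomial $g$. A *state* $(\alpha,\tau,V,T)$ consists of a multiset $\alpha$ of clauses, a partial assignment $\tau$, and disjoint subsets $V,T$ of its domain. The size of the domain is $|\tau|$. The *value* of the state is

$$\operatorname{val}=E\big[w_{V,T}\nabla_\alpha g\mid\sigma\supseteq\tau\big].$$

Let $v\in V$ have $\tau_v=b$. A *move at $v$* chooses $c\in\{\pm1\}$ and a multiset $A$ of clauses, possibly empty. It resets $\tau_v$ to $c$ and adds $A$ to $\alpha$. It also extends $\tau$ to the $\nu$ new variables of $A$, so that every clause of $A$ supports $v$ under $\tau$. Only choices for which this is possible are allowed, and the extension is then unique. The *coefficient* of the move is $1/2$ if $A$ is empty, and otherwise

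$$-\frac{bc}{2}\,\frac{(-p)^{|A|}}{A!}\,2^{-\nu}.$$

**Lemma 4** *The value of a state is the sum, over all moves at $v$, of the coefficient times the value of the new state.*

**Proof.** Fix $\sigma$ outside $v$, and let $\sigma^\pm$ be its two completions. By (6),

$$\sum_{A\text{ supporting }v\text{ under }\sigma^c}\frac{(-p)^{|A|}}{A!}\,E_{\sigma^c}\big[w_{V,T}\nabla_{\alpha+A}g\big]$$

is the mean of $w_{V,T}\nabla_\alpha g$ when only the clauses satisfied by both completions are sampled. Here we use that $w_{V,T}$ does not depend on the clauses containing $v$. So the sum is the same for both values of $c$.

Average over the variables outside the domain of $\tau$, which produces the factors $2^{-\nu}$. Let $\operatorname{val}^c$ be the value with $\tau_v$ reset to $c$. The equality of the two sums says that the nonempty moves contribute $\frac b2(\operatorname{val}^+-\operatorname{val}^-)$. The empty moves contribute $\frac12(\operatorname{val}^++\operatorname{val}^-)$. These add up to $\operatorname{val}^b$. ∎

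The remaining lemmas describe the algorithm. **In them we assume $r\ge(1+k^{-1/2})r_k$.**

**Definition 6** *Messages and votes*

Let $J_{Cv}=\pm1$ be the sign of $v$ in $C$. Given constants $\kappa_0,\dots,\kappa_{L-1}$, put $m^0_{v\to C}=0$ and

$$m^{t+1}_{v\to C}=\kappa_t\sum_{C'\ni v}(Y_{C'}-1_{C'=C})\,J_{C'v}\prod_{j\in C'\setminus v}\big(1-J_{C'j}m^t_{j\to C'}\big).\tag{7}$$

Define $m^{t+1}_v$ in the same way without the term $1_{C'=C}$. Then $m_v^L$ is a polynomial of degree at most $k^L$. A clause $C$ of $Y$ casts the *vote* $J_{Cv}$ at $v$ if $J_{Cj}m^L_{j\to C}<0$ for all its other variables $j$. Let $\hat\sigma_v$ be the majority vote. Ties are broken arbitrarily and counted as errors.

Under $P$, the neighbourhood of a variable converges to a Galton–Watson tree. Each variable in the tree has, for each of the $2^k-1$ satisfying patterns of true and false literals, an independent Poisson number of child clauses of mean $d$.

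**Lemma 5** *There are $L=O(\sqrt k\ln k)$ and rational $\kappa_t\in[0,1]$ such that, at the root of the tree, $E(m_v^L-\sigma_v)^2\le k^{-4}$ and $\hat\sigma_v$ is wrong with probability at most $e^{-d/2}$.*

**Proof.** Suppose that $\sigma_vm_v^t$ has mean and second moment both equal to $a_t$, as it does with $a_0=0$. The sum in (7), multiplied by $\sigma_v$, is compound Poisson. Summing over all $2^k$ patterns and removing the all-false one shows that its mean is $d(1+a_t)^{k-1}$. Its variance is at most $d2^k(1+a_t)^{k-1}$.

Let $\gamma_{t+1}$ be its squared mean divided by its variance. Let $\kappa_t\le1/d$ be its mean divided by its second moment. Then the hypothesis holds at time $t+1$, with $a_{t+1}=\gamma_{t+1}/(1+\gamma_{t+1})$. With $\gamma_0=0$, we get

$$\gamma_{t+1}\ge d2^{-k}(1+a_t)^{k-1}\ge\frac{1+k^{-1/2}}{ek}\,e^y,\qquad y=\frac{(k-1)\gamma_t}{1+2\gamma_t}.$$

For $\gamma_t\le k^4$ we have $e^y\ge(1-5/k)ek\gamma_t$. Indeed, for $\gamma_t\le2/k$ this follows from $e^y\ge ey$. For $2/k\le\gamma_t\le1/20$, we have $y\ge1.9$, so $e^y\ge3.5y\ge ek\gamma_t$. For $\gamma_t\ge1/20$, we have $y\ge(k-1)/22$.

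Thus $\gamma_1\ge1/(ek)$, and $\gamma_t$ grows by a factor at least $1+k^{-1/2}/2$ per step until it reaches $k^4$. At that time $L$, the mean square error is $1/(1+\gamma_L)<k^{-4}$. By continuity, we may take the $\kappa_t$ rational.

Each message is now zero or of the wrong sign with probability at most $k^{-4}$. The numbers of correct and wrong votes are independent Poisson variables, with means $\mu_1\ge0.99d$ and $\mu_2\le dk^{-3}$. Chernoff's bound gives an error probability at most $\exp(-(\sqrt{\mu_1}-\sqrt{\mu_2})^2)\le e^{-d/2}$. ∎

**Lemma 6** *$E_Q\|m^L-\sigma\|_2^2\le k^{-3}n$. Under $Q$, w.h.p. $\hat\sigma$ and $\sigma$ differ in at most $8^{-k}n$ variables.*

**Proof.** Two variables are adjacent if they share a clause of $Y$. Let $\Delta_v$ be the largest number of clauses containing a variable within distance $L$ of $v$. Call $v$ *tame* if $\Delta_v\le2kr$. By (7), $1+|m_v^L|\le(2\max(\Delta_v,1))^{k^L}$. Put $\Lambda=(4kr)^{2k^L}$. Since $k^L=2^{o(k)}$ and $r\ge r_k$, we have $2\Lambda^7\le e^\rho$.

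Counting paths from $v$ gives

$$P_0(\Delta_v\ge y)\le2(k^2r)^L\Pr\big(\mathrm{Poisson}(kr)\ge y-L\big).$$

Hence $(2\Delta_v)^{2k^L}1_{\Delta_v>2kr}$ has mean at most $e^{-kr/10}$ under $P_0$. By Property 2a), the same holds under $P$ and $Q$.

Let $G$ be either the sum of $(m_v^L-\sigma_v)^2$ over tame variables, or the number of tame variables with a correct majority vote. Adding a clause changes at most $2k(2k^2r)^L\le\Lambda$ terms, each by at most $\Lambda$.

We use the following inequality [17]. If a Poisson process has total mean at most $N$, and adding a point changes $G$ by at most $b$, then $\Pr(|G-EG|>y)\le2\exp(-y^2/(4b^2N))$ for $y\le bN$. By sign symmetry, $E_\sigma G=EG$. Therefore

$$P(|G-EG|>n/\Lambda)\le2\exp(-n\Lambda^{-7}).$$

By Lemma 1a), this event has $Q$-probability $o(1)$. The terms of $G$ are bounded, so $EG/n$ converges to the corresponding mean on the tree. Both claims now follow from Lemma 5. ∎

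**Lemma 7** *Under $Q$, w.h.p. every assignment $\tau$ within Hamming distance $8^{-k}n$ of $\sigma$ can be turned into a solution by a fixed polynomial-time procedure.*

**Proof.** Put $\varepsilon=8^{-k}$. The following three statements hold w.h.p.

(i) *For every set $S$ of size $1\le s\le5\varepsilon n$, fewer than $ds/8$ clauses have two or more variables in $S$.* Under $P_0$, their number is Poisson with mean at most $k2^kds^2/n$. By Property 2a), the failure probability is at most $\sum_s\binom ns(8ek2^ks/n)^{ds/8}=o(1)$.

(ii) *At most $\varepsilon n$ variables have fewer than $d/2$ supporting clauses.* Under $P$, these counts are independent Poisson variables of mean $d$. Apply Chernoff's bound and Property 2b).

(iii) *No connected stopping set has size between $\log_2n$ and $5\varepsilon n$.* A connected set $S$ of size $s$ has $X=\sum_CY_C(|C\cap S|-1)_+\ge s-1$. Put $K=k^2r$ and $z=n/(Ks)$. If $z\ge1$, the logarithm of the $P_0$-mean of $z^X$ is at most

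$$rn\sum_{i\ge2}\binom ki(s/n)^iz^{i-1}\le s.$$

So $P_0(X\ge s-1)\le e^s(Ks/n)^{s-1}$, which is also trivially true if $z<1$. By Property 2, the expected number of connected stopping sets of size $s$ is at most $n(e^2Ke^{-d/2})^s\le n8^{-s}$.

The procedure starts from $\tau$. It repeatedly unassigns any variable supported, under $\tau$, by fewer than $d/4$ fully assigned clauses. It then runs unit propagation. Finally, it searches each connected component of the unassigned variables exhaustively.

Let $S_0$ contain the variables counted in (ii) and those where $\tau\ne\sigma$. Suppose that $y=\lceil2\varepsilon n\rceil$ variables outside $S_0$ become unassigned, and add the first $y$ of them to $S_0$ to form $S$. Each of them has more than $d/4$ supporting clauses with a second variable in $S$. Since $|S|\le2y$, this contradicts (i). So at most $5\varepsilon n$ variables become unassigned.

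Let $W$ be the set of wrong variables that stay assigned. Each is supported under $\tau$ by at least $d/4$ fully assigned clauses. As $\sigma$ satisfies these clauses, each contains a second variable of $W$. By (i), $W$ is empty.

Unit propagation preserves agreement with $\sigma$. When it ends, every component of the unassigned variables is stopping, so by (iii) it has at most $n$ assignments. The components can be solved separately, and $\sigma$ shows that each has a solution. ∎

## 2 Existence theorem of the search phase transition

We can now prove that the search error falls from nearly 1 to nearly 0 at $(1\pm k^{-1/2})r_k$.

**Theorem 1** *There is $k_0$ such that the following holds for every fixed $k\ge k_0$ and fixed $r$, where $r_k=4^k/(ek^2)$.*

*a) If $(\ln2+1/k)2^k\le r\le(1-k^{-1/2})r_k$, there is $\delta=\delta(k,r)>0$ such that $e_{\delta n}(r)\ge1-2/k$ for all large $n$.*

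*b) If $r\ge(1+k^{-1/2})r_k$, there is $D=D(k)$ such that $e_D(r)\le k^{-3}$ for all large $n$. Moreover, a deterministic polynomial-time algorithm, depending on $k$ and $r$, finds a solution w.h.p. under $Q$.*

**Proof.** Part b) follows from Lemmas 6 and 7.

For a), choose $\delta$ so that $\ell=k\delta n+1$ satisfies $\ell\le\delta_0n$ and $40\ell/\eta\le k^{-3}n$. We shall prove that every polynomial $g$ of degree at most $\delta n$ satisfies

$$\big(E_Q[g\sigma_1]\big)^2\le\frac1k\,E_Qg^2.\tag{8}$$

**Step 1. The expansion.** When a move at $v$ adds $A$, list its clauses in some order. An occurrence of a variable other than $v$ is a *hit*, unless it is the first occurrence of a new variable. A variable is *blocked* once it has been hit. The number of hits and the blocked set do not depend on the order. Define the branching procedure Visit$(v)$ as follows.

1. If $v$ is blocked, return.
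2. Either put $v$ in $T$ and return, or put $v$ in $V$ and continue.
3. Make a move at $v$, adding $A$. Visit its new variables in increasing order.
4. If $|A|=1$, $v$ is not blocked, and the clause of $A$ now has a true literal other than that of $v$, make a second move at $v$ and visit its new variables.

Line 4 is what gives the sharp constant. Without it, we would lose a factor 2 in $r$.

Start from $\alpha=V=T=\emptyset$ and $\tau_1=+1$, and run Visit$(1)$. *At all times $\tau$ satisfies $\alpha$.* Indeed, when $v$ is moved, it is not blocked and so lies in at most two clauses of $\alpha$. One is the clause that introduced it, which is still satisfied by the variable that added that clause. The other, in line 4, has another true literal.

Discard runs with $|\alpha|>\delta n$, since their value is zero. Finitely many runs remain, and all have $|\tau|\le\ell$. Let $H$ be the set of those that begin with a nonempty move at variable 1. Let $c(h)$ be the product of the coefficients in the run $h$, and let $\operatorname{val}(h)$ be its final value.

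By (3) and Lemma 4, each branching preserves the total value. The nonempty first moves contribute $\frac12(\operatorname{val}^+-\operatorname{val}^-)$. Hence

$$E[w_{\{1\}}\,g\,\sigma_1]=\sum_{h\in H}c(h)\operatorname{val}(h).\tag{9}$$

**Step 2. A Bessel inequality for runs.** Give each variable a number $x_v$, initially 1. A move at $v$ multiplies $x_v$ by $\eta$ if it is empty, and by $1/10$ otherwise. Thus $x_v\ge\eta/10$ always. Put $\lambda_C=p\prod_{v\in C}x_v$ and $\lambda^A=\prod_{C\in A}\lambda_C$. Also put

$$\pi_0=1-\eta,\qquad\pi_1=1-2\eta,\qquad\pi_a=10^{-a}\quad(a\ge2).$$

The *share* $\pi(h)$ of a run is the product of the following factors:

- $\eta$ for each variable put in $T$;
- $1-\eta$ for each variable put in $V$;
- $\pi_{|A|}\lambda^A/A!$ for each move, with $\lambda$ taken just before the move.

Fix $\sigma$, and let $R_V(\alpha)=E_\sigma\big[w_V(E_\sigma[\nabla_\alpha g\mid Y\setminus V])^2\big]$. We claim that

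$$\sum_{h:\ \tau\subseteq\sigma}\pi(h)\,R_V(\alpha)\le E_\sigma[wg^2],\tag{10}$$

where $\alpha,\tau,V$ belong to the final state of $h$.

At any stage of a run, put

$$N=\sum_\beta\frac{\lambda^\beta}{\beta!}R_V(\alpha+\beta),$$

where $\beta$ ranges over multisets of clauses that meet $V$ and are satisfied by $\sigma$. Initially $N=E_\sigma[wg^2]$, and finally $N\ge R_V(\alpha)$. So it suffices to show that, at each branching, the new values of $N$, weighted by the factors above, sum to at most the old value. Only branches that can end with $\tau\subseteq\sigma$ need be counted.

For a move at $v$, there is at most one such branch for each $A$. A nonempty $A$ determines $c$. After an empty move, $v$ is never moved again, so $c=\sigma_v$. Also, $\sigma$ must satisfy $A$, by Step 1.

Let $V'=V\cup\{v\}$, and let $j(\beta)$ count the clauses of $\beta$ that contain $v$. With $\beta$ now ranging over multisets of satisfied clauses that meet $V'$, we have

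$$N\ge\sum_\beta\omega_{j(\beta)}\frac{\lambda^\beta}{\beta!}R_{V'}(\alpha+\beta).\tag{11}$$

For a second move, this holds because $V'=V$. For a first move, $N$ is taken before line 2. We apply Lemma 3 to each of its terms, using that $\omega_j$ is nonincreasing and that $\lambda_C=p$ when $C$ avoids $V$.

Now sum $\pi_{|A|}\lambda^A/A!$ times the new value of $N$ over all $A$. The total coefficient of $\lambda^\beta R_{V'}(\alpha+\beta)/\beta!$, with $j=j(\beta)$, is at most

$$\pi_0\eta^j+\sum_{a=1}^j\binom ja\pi_a10^{a-j}\le\omega_j.$$

This is immediate for $j\le1$. For $j\ge2$, the left side is at most $\eta^2+j10^{1-j}+5^{-j}\le1/4$. So (11) covers all the moves. Putting $v$ in $T$ leaves $N$ unchanged, and the two factors in line 2 sum to 1. This proves (10).

By sign symmetry, $E_\sigma[w_{V,T}^2/w_V]$ does not depend on $\sigma$. Cauchy–Schwarz and Lemmas 2 and 3 therefore give

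$$\operatorname{val}(h)^2\le2^{|\tau|}k^{-6|T|}(1-\eta)^{-|V|}\;Ew\;E\big[1_{\sigma\supseteq\tau}R_V(\alpha)\big].$$

Apply Cauchy–Schwarz to (9) and use (10). We obtain

$$\big(E[w_{\{1\}}g\sigma_1]\big)^2\le Ew\;E[wg^2]\sum_{h\in H}\frac{c(h)^2\,2^{|\tau|}k^{-6|T|}}{(1-\eta)^{|V|}\,\pi(h)}.\tag{12}$$

**Step 3. Summing over runs.** Each term of the sum in (12) is 2 times a product of the following factors:

- $\eta$ for each variable put in $T$;
- $(1-\eta)^{-2}$ for each variable put in $V$;
- for each move, $\displaystyle\frac{2^{-\nu}}{4\pi_{|A|}A!}\prod_{C\in A}\frac{p}{\prod_{j\in C}x_j}$.

Insert a further factor 4 for each hit. Insert a factor $1/4$ whenever line 1 returns, or a second move is omitted only because $v$ is blocked. Each blocked variable has been hit and receives at most one factor $1/4$, so the product does not decrease. Call the new product the *mass*.

We prove that, from any state reached, the runs of Visit$(v)$ obey three bounds.

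(A) Their total mass is at most $M=(1+1/k)/2$.

(B) Those leaving $v$ at a prescribed value have mass at most $0.3$.

(C) Those beginning with a nonempty move have mass at most $M'=\frac1{2k}-\frac14k^{-3/2}$.

We use downward induction on $|\alpha|$, since nested visits occur only after $\alpha$ has grown. If $v$ is blocked, the mass is $1/4$ and the bounds hold. Assume it is not.

Fix the value $c$ in a move, and sum over one added clause together with the visits to its new variables. A new variable has at most $n$ choices and two signs, and carries factors $1/2$ and at most $M$. A hit has at most $\ell$ choices and a forced sign, and carries a factor at most $40/\eta$. Apart from $1/x_v$, the clause thus contributes at most

$$\theta=\frac{p\,(nM+40\ell/\eta)^{k-1}}{(k-1)!}\le e\,d\,2^{1-k}=\frac{2r}{kr_k}\le\frac2k\big(1-k^{-1/2}\big).\tag{13}$$

Summing over ordered lists shows that multisets of size $a$, weighted by $1/A!$, contribute at most $(\theta/x_v)^a/a!$.

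A variable keeps its value after its visit ends. If the literals of all new variables in a single clause must end false, (B) lets us replace $M$ by $0.3$ in (13). The contribution is then at most $d\,(0.31)^{k-1}\le0.7^k$.

In a second move $x_v=1/10$. Its mass, including both values of $c$ and all nested visits, is at most

$$\frac12\sum_{a\ge0}\frac{(10\theta)^a}{\pi_a\,a!}=\frac12+O(1/k).$$

After a first move with $|A|=1$, there are three cases: a second move is made, or the factor $1/4$ is charged, or all other literals have ended false. Hence the mass in (C) is at most

$$\frac1{2(1-\eta)^2}\left[\frac{\theta\,(\frac12+O(1/k))+0.7^k}{1-2\eta}+\sum_{a\ge2}\frac{(10\theta)^a}{a!}\right]=\frac\theta4+O(k^{-2})\le M'.$$

The other runs put $v$ in $T$, with mass $\eta$, or make one of two empty moves, each with mass $\frac14(1-\eta)^{-3}$. This gives (A) and (B), and completes the induction.

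**Step 4. Conclusion.** By (C), the sum in (12) is at most $2M'$. Also $w-w_{\{1\}}=w_{\emptyset,\{1\}}$, so Lemma 2 gives

$$\big(E[(w-w_{\{1\}})g\sigma_1]\big)^2\le k^{-6}\,Ew\,E[wg^2].$$

Since $\sqrt{2M'}+k^{-3}\le k^{-1/2}$, equation (1) yields (8).

The same bound holds for every coordinate. Thus every vector $g$ of polynomials of degree at most $\delta n$ has $E_Q\|g-\sigma\|_2^2\ge(1-1/k)n$. Let $\tau$ be the solution nearest to $g(Y)$. By Lemma 1b), $E_Q\|\tau-\sigma\|_2^2\le5e^{-d/5}n$. The triangle inequality gives

$$e_{\delta n}(r)\ge\Big(\sqrt{1-1/k}-\sqrt{5e^{-d/5}}\Big)^2\ge1-\frac2k.\qquad∎$$

## 3 Conclusion

For large $k$, satisfiable formulas undergo two changes that lie exponentially far apart. Slightly above $2^k\ln2$, their solutions are already very similar, and the formula determines almost all their coordinates. Yet polynomials of small linear degree cannot approximate these coordinates until $r$ is close to $4^k/(ek^2)$. Just beyond that point, constant degree suffices, and an exact solution can be found in polynomial time. By Property 1, this second change occurs, to leading order in $k$, where the similarity exponent of [3] loses its lower local maximum.

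Our results leave a window of relative width $2k^{-1/2}$ around $r_k$. The lower bound also does not cover the ratios between the satisfiability threshold and $(\ln2+1/k)2^k$. It would be interesting to close both gaps, and to treat small $k$ and formulas with a prescribed number of clauses.
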